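# SWENDSEN-WANG BEATS METROPOLIS AT LOW TEMPERATURE IN THE FINE GREY LEVEL SEGMENTATION OF WELL CONTRASTED, WEAKLY NOISY IMAGES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We compare the Swendsen-Wang and Metropolis dynamics for the segmentation energy with $L$ equally spaced grey levels and a quadratic data term. The $N\times N$ image is piecewise constant with values among the labels. It is well contrasted, its regions have bounded complexity, and one of them contains a square of side proportional to $N$. It is corrupted by a Gaussian white noise of standard deviation $s$. For $L\ge C\sqrt N$, two statements hold with high probability. If $s\le 1/(C\log^2N)$, the critical constant of Swendsen-Wang is at most $4$, while that of Metropolis grows at least linearly in $N$. If $s\le 1/(C\sqrt{N\log N})$, then at an inverse temperature of order $\log(NL)$ the relaxation time of Swendsen-Wang is polynomial in $N$ and $L$, while that of Metropolis is at least exponential in $N$. In both cases the ground states have exactly the true regions.

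## INTRODUCTION

The dynamics of Swendsen and Wang (1987) relabels entire regions at once, so it looks well suited to image segmentation. Gaudron (1997) tested this idea. She computed the critical constant $\overline m$ which governs the dynamics at low temperature, and showed that it is smaller than the constant $m$ of Metropolis when the data term is weak enough. She asked whether this advantage can persist when the ground states are not constant images, and found no such case in her experiments.

Those experiments use a few labels, and a data term which only records whether a label agrees with a prior classification. In her Sections 4.1 and 4.4, Gaudron expects that a realistic data term, built on a distance between features, would lead to the same conclusions. We ask whether this is so, for the most classical such energy:

$$U(\sigma)=\sum_{<i,j>\in B}\delta_{\sigma_i\ne\sigma_j}+h\sum_{i\in S}|F_i-\sigma_i|^2,$$

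where

- $S=\{1,\dots,N\}^2$, with $N\geq 2$, and $B$ is the set of bonds between nearest neighbors.
- The labels $\sigma_i$ range over a set $\mathcal L$ of $L$ points of a Euclidean space, for instance grey levels, colors or texture features.
- $F$ is the observed image, and $h>0$.

This is the discrete piecewise constant model of Mumford and Shah (1989). We show that for this energy the conclusion is reversed on a large class of images. Let $F$ be a well contrasted piecewise constant image plus a noise which is logarithmically small, in a sense made precise in Section 1. Then $\overline m\le4$ for all $N$ and $L$ (Theorem 3.1). If the labels are finely spaced and some region has width of order $N$, then $m$ is at least of order $N$ (Theorem 4.2). For a smaller noise, we obtain polynomial against exponential relaxation times at an inverse temperature of order $\log(NL)$. The condition on the contrast is sharp up to a constant, and the condition on the noise which gives $\overline m\le 4$ is sharp up to logarithms (Proposition 3.3).

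Without noise the bound on $\overline m$ is easy, because two segments of the same region can be merged at no cost. With noise, the boundary of a segment may be fitted to the noise, and merging becomes expensive. Our main tool is a geometric alternative (Lemma 2.3). Either the boundaries can be shortened by a small deformation which never lengthens them, or the segment is a union of few simple pieces and cannot be fitted to the noise.

Polynomial bounds for the Swendsen-Wang dynamics are known without a data term, for the Potts model on the square lattice away from the critical point (Ullrich (2013)) and for two labels on any graph (Guo and Jerrum (2018)). Feng, Guo and Wang (2023) treat two labels when all the sites prefer the same one, and Chen *et al.* (2026) obtain optimal bounds in that case for bounded degrees and non vanishing fields. For the Potts model on bounded degree graphs, Blanca *et al.* (2026) show that a Swendsen-Wang step is worth at least a fixed fraction of a single site sweep. In imaging, modified cluster dynamics have been proposed and assessed experimentally (Higdon (1998), Barbu and Zhu (2005)). We know of no earlier proof in the literature that the original dynamics is exponentially faster than Metropolis on a noisy image with non constant ground states.

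## 1. DESCRIPTION OF THE DYNAMICS AND OF THE IMAGES

NOTATION 1.1. Let $\Lambda=\mathcal L^S$, $D(\sigma)=h\sum_i|F_i-\sigma_i|^2$, and let $P_\beta=Z_\beta^{-1}e^{-\beta U}$ be the Gibbs law. An *edges field* is a subset $n$ of $B$. Its *components* are the connected components of the graph $(S,B\setminus n)$. We write $n(\sigma)$ for the set of bonds whose ends have different labels, and call its components the *segments* of $\sigma$. Thus $U(\sigma)=D(\sigma)+|n(\sigma)|$.

On $X=\{(\sigma,n);\ n\supset n(\sigma)\}$ we set

$$\overline U(\sigma,n)=D(\sigma)+|n|,\qquad \pi_\beta(\sigma,n)=Z_\beta^{-1}e^{-\beta\overline U(\sigma,n)}(1-e^{-\beta})^{|B|-|n|}.\tag{1.1}$$

The first marginal of $\pi_\beta$ is $P_\beta$. The functions $U$ and $\overline U$ have the same minimum $U_{min}$.

DEFINITION 1.2. The Metropolis dynamics draws a uniform site and a uniform label, and accepts the change with probability $e^{-\beta(\Delta U)^+}$. The Swendsen-Wang dynamics is the chain on $X$ which makes one of the following moves, each with probability $1/2$.

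1. It keeps $\sigma$, and draws $n$ by adding each bond to $n(\sigma)$ independently with probability $e^{-\beta}$.
2. It keeps $n$. Independently for each component, it draws a uniform label and accepts it with probability $e^{-\beta(\Delta D)^+}$.

These chains are reversible for $P_\beta$ and $\pi_\beta$. We denote their spectral gaps by $\gamma_M$ and $\gamma_{SW}$, and call the inverses of the gaps *relaxation times*.

Two states of $X$ are neighbors if they share $\sigma$ or $n$. By Gaudron (1997, Section 2), $-\beta^{-1}\log\gamma_{SW}$ converges as $\beta\to\infty$ to

$$\overline m=\max_{x\ne y}\ \min_{\omega:x\to y}\ \max_{z\in\omega}\big(\overline U(z)-\overline U(x)-\overline U(y)+U_{min}\big),\tag{1.2}$$

where $\omega$ ranges over paths. The constant $m$ of Metropolis is given by the same formula, with $U$ and single site changes.

Our second move follows the description which precedes Definition 1.5 of that paper. The product formula displayed there leaves out the rejected proposals. Both versions have the same $\overline m$, but our explicit bound on $\gamma_{SW}$ concerns the version above.

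DEFINITION 1.3. We view a connected set $A\subset S$ as a union of unit squares. A vertex is a *convex corner* of $A$ if exactly one of the four squares around it belongs to $A$, and a *reflex corner* if exactly three do. If exactly two do and they are diagonally opposite, the boundary turns around each of them, and we count two convex corners.

The boundary then consists of closed curves, which the corners cut into *sides*. A side is a *notch* if both its ends are reflex, and a *cap* if both are convex.

The outer curve has four more convex than reflex corners, and each inner curve has four fewer. Counting the ends of the sides gives

$$\#\{\text{caps}\}\le\#\{\text{notches}\}+4.\tag{1.3}$$

DEFINITION 1.4. We write $F=c+\xi$, where $c\in\Lambda$ is not constant. The segments of $c$ are called *regions*, and $c_\Omega$ is the value of $c$ on the region $\Omega$. We set $\xi(A)=\sum_{i\in A}\xi_i$.

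- The *contrast* $\kappa$ is the minimum of $|c_i-c_j|$ over the bonds of $n(c)$.
- The *complexity* $\nu$ is one plus the largest number of notches of a region.
- A *test set* is a connected component of $R\cap\Omega$, where $R$ is a rectangle with sides parallel to the axes and $\Omega$ is a region. The *noise level* $\eta$ is the maximum of $|\xi(T)|/\sqrt{|T|}$ over the test sets $T$.

Curved boundaries are allowed: a disc has no notch, and its background has four. The quantity $\eta$ is a multiresolution norm, as in Davies and Kovac (2001). We shall assume one of the conditions

$$h\kappa^2\ge25\quad\text{and}\quad h\eta^2\nu\,\big(\log_2(2N)\big)^3\le2^{-14},\tag{H1}$$

$$h\kappa^2\ge25\quad\text{and}\quad h\eta^2\nu\,N\le2^{-14}.\tag{H2}$$

When $\xi=0$, they put no restriction on the shapes of the regions.

NOTATION 1.5. In the proofs we multiply $F$ and the labels by $\sqrt h$, so that $h=1$. We fix one of the two conditions, and set $\theta=\eta(\log_2(2N))^{3/2}$ under (H1) and $\theta=\eta\sqrt N$ under (H2). Hence

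$$\kappa\ge5,\qquad \eta\le\theta\le\theta\sqrt\nu\le2^{-7}.\tag{1.4}$$

An image $\sigma$ is *admissible* if $|\sigma_i-c_i|<\kappa/2$ for all $i$. In this case $n(\sigma)\supset n(c)$, so that each segment lies in one region. Let $\Lambda_0$ be the set of admissible images with $n(\sigma)=n(c)$. Finally, $I(\sigma)=|n(\sigma)\setminus n(c)|$ is the number of spurious edges of $\sigma$.

## 2. THE ENERGY LANDSCAPE

A *Young diagram* is a set made of intervals of consecutive rows, aligned at their left ends or at their right ends, whose lengths are monotone. There are exponentially many such sets, but the noise is small on all of them. The next lemma is an elementary relative of the multiscale estimates of Leighton and Shor (1989).

LEMMA 2.1. *If a Young diagram $Y$ lies in a region, then $|\xi(Y)|\le\eta(\log_2(2N))^{3/2}\sqrt{|Y|}$.*

*Proof.* Cut each row, starting from its aligned end, into intervals given by the binary expansion of its length $\lambda$, the longest first. There is an interval of length $2^j$ exactly when $k=\lfloor\lambda/2^j\rfloor$ is odd, and its position depends only on $(j,k)$. The $N_{jk}$ rows with a given $(j,k)$ are consecutive, so these intervals form a rectangle of area $2^jN_{jk}$. For each $j$ we have $\sum_kk2^jN_{jk}\le|Y|$, whence

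$$\sum_k\sqrt{2^jN_{jk}}\le\Big(|Y|\sum_{k\le N}\frac1k\Big)^{1/2}\le\big(|Y|\log_2(2N)\big)^{1/2}.$$

Each rectangle is a test set, and $j$ takes at most $\log_2(2N)$ values. $\square$

DEFINITION 2.2. Let $\sigma$ be admissible and let $\Omega$ be a region. An *invasion of size $k$ in $\Omega$* gives successively to distinct sites $u_1,\dots,u_k$ of one segment the label of another segment, both segments lying in $\Omega$. We require that the first $k-1$ changes leave the number of edges $|n(\cdot)|$ unchanged, and that the last one decreases it.

The invasion is *straight* if the $u_j$ are consecutive sites of a row or of a column. Under (H2), only straight invasions are *allowed*. Under (H1), an invasion is allowed if each set $\{u_1,\dots,u_j\}$ is a disjoint union of at most two Young diagrams; this includes the straight ones.

We build invasions from the corner flips of zero temperature dynamics (see for instance Spirin *et al.* (2001)). They obey the following rule.

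**(R)** Let a site $u$ have two neighbors with a label $t\ne\sigma_u$. Giving the label $t$ to $u$ decreases the number of edges, unless $u$ has two other neighbors and both carry the label $\sigma_u$. In that case the number of edges is unchanged.

LEMMA 2.3. *Let $\sigma$ be admissible, let $A$ be a segment in the region $\Omega$, and let $a>0$. If there is no allowed invasion of size at most $a$ in $\Omega$, then*

$$|\xi(A)|^2\le128\,\theta^2|A|\Big(\frac{|A|}a+\nu\Big).$$

*Proof.* Set $M=|A|/a+\nu$. By the Cauchy-Schwarz inequality, it is enough to partition $A$ into at most $128M$ sets $W$ with $|\xi(W)|\le\theta\sqrt{|W|}$.

*Step 1: the sides of $A$.* Call a side *long* if its length exceeds $a$. There are at most $4|A|/a$ long sides.

Consider a side of length $k\le a$ with a reflex end. Starting from this end, let $v_1,\dots,v_k\in A$ and $u_1,\dots,u_k\in\mathbb Z^2\setminus A$ be the inner and outer sites along it. Let $v_{k+1}$ and $u_{k+1}$ be the next sites on the same two lines. The side is a notch exactly when both belong to $A$.

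Suppose that $u_1\in\Omega$; we then call the side *free*. Give the label of $A$ to $u_1,u_2,\dots,u_k$ in turn. Rule (R) applies at each step, and no step can decrease the number of edges, since this would be a straight invasion. By induction, $u_1,\dots,u_{k+1}$ lie in a single segment, which is contained in $\Omega$ and is not $A$.

Suppose that $u_1\notin\Omega$. Our reflex corner is then a reflex corner of $\Omega$, and a side of $\Omega$ leaves it in the same direction. We call the side of $A$ *exceptional* if this side of $\Omega$ is a notch, and *rigid* otherwise. There are at most $2(\nu-1)$ exceptional sides. For a rigid side, no $j\le k+1$ has both $u_j$ and $v_j$ in $\Omega$, since the first such $j$ would end a notch of $\Omega$. In particular $u_1,\dots,u_k\notin\Omega$.

Thus a notch of $A$ is neither free nor rigid, so it is long or exceptional. Call a side *irregular* if it is long, exceptional or a cap, and *regular* otherwise. By (1.3), $A$ has at most $4M$ notches and at most $8M$ irregular sides. A regular side has one reflex end and one convex end, and it is free or rigid.

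Two regular sides which meet at a reflex corner share the site $u_1$, so they are of the same kind. Suppose that they meet at a convex corner and that the first is free. Marking the second with primes, we have $v'_{k'+1}=u_k\in\Omega$ and $u'_{k'+1}=u_{k+1}\in\Omega$. Hence the second is free too, and borders the same segment. We have proved:

(2.1) *Along a succession of regular sides, the outer sites either all lie outside $\Omega$, or all lie in one segment contained in $\Omega$.*

*Step 2: bands.* A *run* is a maximal horizontal interval of $A$. Mark a run if its boundary contains an end of an irregular side. A vertex touches at most two runs, so at most $32M$ runs are marked.

Say that two runs are adjacent if a bond joins them. If no run is adjacent to a given run from above, the top of the latter is a cap. If $d\ge1$ runs are, its top carries $d-1$ notches. The same holds below. An unmarked run is therefore adjacent to exactly one run above and one below.

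The unmarked runs thus form maximal vertical chains, which we call *bands*. Each band rests on a marked run, so there are at most $32M+4M=36M$ bands. Every run is a test set, and a band $W$ has at most $N$ runs, so that $|\xi(W)|\le\eta\sqrt{N|W|}$. This proves the lemma under (H2).

*Step 3: cutting the bands under* (H1). Let the runs of a band be $[\ell_q,r_q]\times\{q\}$, for $q_0\le q\le q_1$. Its left flank is an arc of the boundary of $A$ which contains no end of an irregular side. Either $\ell$ is constant, or every side along this flank has an end on it and is therefore regular. In the second case $\ell$ is monotone, since a change of direction would give a cap or a notch, and (2.1) applies to the flank. The same is true of $r$ and the right flank.

It follows that consecutive runs of the band which meet a common column form a disjoint union of at most two Young diagrams: cut them along this column. This applies to the whole band, unless $\ell$ and $r$ are both non constant and vary in the same direction. Assume that they do.

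If the outer sites of both flanks lie outside $\Omega$, the band is a component of $\Omega\cap(\{1,\dots,N\}\times[q_0,q_1])$. It is then a test set, and we keep it whole.

Otherwise we may assume, by symmetry, that $\ell$ and $r$ are non decreasing and that the outer sites of the left flank lie in one segment of $\Omega$, with label $t$. We cut the band into stacks, from the bottom up. A stack which starts at row $q$ ends at the last row $q'\le q_1$ with $\ell_{q'}\le r_q$. Its runs all meet the column $r_q$.

We claim that the stack has more than $a$ sites if $q'<q_1$. It contains the Young diagram

$$Y=\{(p,p');\ q\le p'\le q',\ \ell_{p'}\le p\le r_q\}.$$

Since $\ell_{q'+1}>r_q$, the left and upper neighbors of a site of $Y$ are in $Y$ or are outer sites of the left flank. Give the label $t$ to the sites of $Y$, row by row from the top, and from left to right in each row. Rule (R) applies at each step. The last site is $(r_q,q)$, and it has no right neighbor with the label of $A$. So some step decreases the number of edges.

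Stopping at the first such step gives an invasion. It is allowed, because each initial part consists of a Young diagram and part of a row. Hence $|Y|>a$, as claimed.

Apart from the last stack of each band, there are thus at most $|A|/a\le M$ stacks in $A$. We have partitioned $A$ into at most $32M+2(36M+M)\le128M$ test sets and Young diagrams, and Lemma 2.1 ends the proof. $\square$

We now combine invasions with region merging, the classical way of decreasing this energy (Koepfler *et al.* (1994)). An *elementary change* is a pair $(\rho,\rho')$ of distinct images, where $\rho'$ is obtained by relabeling one site or one segment of $\rho$. The relabeled set is a component of $n(\rho)\cup n(\rho')$. The *height* of the change is

$$\max\big(D(\rho),D(\rho')\big)+|n(\rho)\cup n(\rho')|.$$

PROPOSITION 2.4. *Assume* (H1) *or* (H2). *To each $\sigma\notin\Lambda_0$ one can associate an image $g(\sigma)$, obtained by relabeling one site, by an allowed invasion, or by relabeling one segment, with the following properties.*

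(a) *The elementary changes which lead from $\sigma$ to $g(\sigma)$ have height at most $U(\sigma)+4$.*

(b) *Let $j(\sigma)$ be the number of edges removed in the third case, and $0$ in the first two. From $\sigma$ to $g(\sigma)$, both $U$ and $U-I/4$ decrease by at least $(j(\sigma)+1)/8$.*

*Proof.* If $\sigma$ is not admissible, take a site with $e=|\sigma_i-c_i|\ge\kappa/2$ and give it the label $c_i$. By (1.4), $D$ decreases by at least $e(e-2\eta)\ge6$. At most four edges appear, so (a) and (b) hold.

Let now $\sigma$ be admissible, and non constant on a region $\Omega$. Among the segments in $\Omega$, let $A$ be one whose label is farthest from $c_\Omega$. Let $\tau>0$ be this distance, and set $a=1/(4\tau^2)$. Changing the label of a set $W\subset\Omega$ from $t$ to $t'$ changes $D$ by

$$\Delta D=|W|\big(|t'-c_\Omega|^2-|t-c_\Omega|^2\big)-2(t'-t)\cdot\xi(W).\tag{2.2}$$

If $t$ and $t'$ are labels of segments in $\Omega$, this gives

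$$\Delta D\le\tau^2|W|+4\tau|\xi(W)|.\tag{2.3}$$

All the moves below preserve admissibility, so they change $I$ and the number of edges by the same amount.

Suppose first that there is an allowed invasion of size at most $a$ in $\Omega$, and perform it. Each initial part $W$ satisfies $|\xi(W)|\le\theta\sqrt{2a}$, by Lemma 2.1 under (H1), and because $W$ is a test set under (H2). By (2.3), $D$ never exceeds its initial value by more than $1/4+2\sqrt2\,\theta\le1/2$. At least one edge is lost in the end, which gives (b). No step increases the number of edges, so the site being changed has at most two neighbors with its old label. The heights are therefore at most $U(\sigma)+5/2$.

Suppose now that there is no such invasion, and set $b=|A|/a=4\tau^2|A|$. Lemma 2.3 and (1.4) give

$$\tau|\xi(A)|\le\theta\sqrt{32\,b(b+\nu)}\le8\theta\sqrt\nu\,\max(1,b)\le\frac{\max(1,b)}{16}.$$

If $b\le1$, give $A$ the label of an adjacent segment in $\Omega$. Then $\Delta D\le1/2$ by (2.3), and $j\ge1$ edges disappear. Property (b) follows from $3j/4-1/2\ge(j+1)/8$.

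If $b>1$, give $A$ the label $c_\Omega$. By (2.2), $\Delta D\le-b/4+b/8\le-1/8$, and (b) holds again.

In these two cases no edge appears, so the height is at most $U(\sigma)+1/2$. $\square$

The iterates of $g$ end in $\Lambda_0$, where $I$ vanishes. Hence all the ground states belong to $\Lambda_0$, and

$$U(\sigma)\ge U_{min}+I(\sigma)/4\qquad\text{for all }\sigma\in\Lambda.\tag{2.4}$$

## 3. CONVERGENCE RATE OF THE SWENDSEN-WANG DYNAMICS

Set $\beta_0=8\log(24LN^3)$.

THEOREM 3.1. (i) *Under* (H1) *or* (H2), *the segments of every ground state are the regions, and $\overline m\le4$.*

(ii) *Under* (H2), *for all $\beta\ge\beta_0$, we have $P_\beta(\Lambda_0)\ge3/4$ and*

$$\gamma_{SW}\ge\frac{e^{-4\beta}}{300\,L^2N^4}.$$

To prove (ii), we show that $g$ has few preimages compared with the energy it gains. This way of using the path method of Diaconis and Stroock (1991) comes from Yang *et al.* (2016) and Zhou and Chang (2023).

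LEMMA 3.2. *Assume* (H2) *and $\beta\ge\beta_0$, and let $V$ be $U$ or $U-I/4$. For all $\rho\in\Lambda$,*

$$\sum_{\sigma\notin\Lambda_0;\ g(\sigma)=\rho}e^{-\beta V(\sigma)}\le\frac14e^{-\beta V(\rho)}.\tag{3.1}$$

*Consequently $P_\beta(\Lambda_0)\ge3/4$ and $\sum_\sigma P_\beta(\sigma)e^{\beta I(\sigma)/4}\le4/3$.*

*Proof.* At most $N^2L$ preimages of $\rho$ come from the change of one site. At most $2N^3L$ come from a straight invasion, which is determined by its two ends and the old label. A preimage of the third kind is determined by the $j$ removed edges, one site of the segment and its old label, so there are at most $(2N^2)^jN^2L$ of them for each $j$.

Let $z=e^{-\beta/8}\le1/(24LN^3)$. By Proposition 2.4 (b), the left side of (3.1) is at most $e^{-\beta V(\rho)}$ times

$$Lz\Big(N^2+2N^3+N^2\sum_{j\ge0}(2N^2z)^j\Big)\le5N^3Lz\le\frac14.$$

Summing (3.1) over $\rho$ gives $\sum_\Lambda e^{-\beta V}\le\frac43\sum_{\Lambda_0}e^{-\beta U}$, which contains both consequences. $\square$

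*Proof of Theorem 3.1.* (i) The first assertion was obtained after Proposition 2.4. Let $(\rho,\rho')$ be an elementary change and $n'=n(\rho)\cup n(\rho')$. The maximum of $\overline U$ along the path

$$(\rho,n(\rho))\to(\rho,n')\to(\rho',n')\to(\rho',n(\rho'))$$

is the height of the change. From $x=(\sigma,n)$, go to $(\sigma,n(\sigma))$ and then follow the iterates of $g$. We reach a state with edges field $n(c)$ without exceeding $\overline U(x)+4$. Any two states with this edges field are neighbors. So any $x$ and $y$ are joined by a path on which

$$\overline U\le\max\big(\overline U(x),\overline U(y)\big)+4\le\overline U(x)+\overline U(y)-U_{min}+4.$$

By (1.2), $\overline m\le4$.

(ii) Let $\mathcal E_1$ and $\mathcal E_2$ be the Dirichlet forms of the two moves of Definition 1.2. That of the dynamics is $\mathcal E=(\mathcal E_1+\mathcal E_2)/2$. For a function $\varphi$ on $X$, let $\mathcal V(\varphi)$ be the mean under $\pi_\beta$ of its conditional variance given $n$. Let $f(\sigma)$ be the conditional expectation of $\varphi$ given $\sigma$. The first move draws $n$ from its conditional law, so

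$$\mathcal E_1(\varphi)=\|\varphi-f\|^2,\qquad \mathrm{Var}(\varphi)=\mathcal E_1(\varphi)+\mathrm{Var}(f).\tag{3.2}$$

Given $n$, the labels of the components are independent. If $\mu$ is the law of one of them, the second move takes it from $t$ to $t'$ with probability at least $\mu(t')/L$. The non trivial eigenvalues of this kernel thus have modulus at most $1-1/L$, and the same holds for the product over the components. Hence $\mathcal V(\varphi)\le L\mathcal E_2(\varphi)$, and

$$\mathcal V(f)\le2\mathcal V(\varphi)+2\|\varphi-f\|^2\le4L\,\mathcal E(\varphi).\tag{3.3}$$

For an elementary change, set $K(\rho,\rho')=\min(\pi_\beta(\rho,n'),\pi_\beta(\rho',n'))$, with $n'$ as above. Any law $\mu$ and any function $\psi$ on $\mathcal L$ satisfy

$$\sum_{t,t'}\min(\mu(t),\mu(t'))\,(\psi(t)-\psi(t'))^2\le4L\,\mathrm{Var}_\mu(\psi).$$

Apply this to the label of one component, the edges field and the other labels being fixed. On average over the other labels, the variance obtained is at most the conditional variance of $f$ given the edges field. There are at most $N^2$ components, so

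$$\sum_{(\rho,\rho')}K(\rho,\rho')\,(f(\rho)-f(\rho'))^2\le4LN^2\,\mathcal V(f).\tag{3.4}$$

Since $\beta\ge\beta_0$, we have $(1-e^{-\beta})^{|B|}\ge1/2$. By (1.1) and Proposition 2.4 (a), each elementary change between $\sigma$ and $g(\sigma)$ has $K\ge\frac12e^{-4\beta}P_\beta(\sigma)$. There are at most $N$ such changes. A given change $(\rho,\rho')$ is used by at most $2N$ images $\sigma$: either $\sigma=\rho$, or $\sigma$ is determined by the first site of a straight invasion, which lies on the row or the column of the changed site. The Cauchy-Schwarz inequality and (3.4) give

$$\sum_{\sigma\notin\Lambda_0}P_\beta(\sigma)\big(f(\sigma)-f(g(\sigma))\big)^2\le16LN^4e^{4\beta}\,\mathcal V(f).\tag{3.5}$$

Add a constant to $\varphi$ so that $f$ has conditional mean zero given $n=n(c)$. On $\Lambda_0$ we have $P_\beta(\sigma)\le2\pi_\beta(\sigma,n(c))$, so $\sum_{\Lambda_0}P_\beta f^2\le2\mathcal V(f)$. Outside $\Lambda_0$ we use $f^2\le2(f-f\circ g)^2+2(f\circ g)^2$, together with (3.5) and (3.1). This yields

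$$\|f\|^2\le2\mathcal V(f)+32LN^4e^{4\beta}\,\mathcal V(f)+\tfrac12\|f\|^2.$$

Hence $\mathrm{Var}(f)\le65LN^4e^{4\beta}\mathcal V(f)$. By (3.2) and (3.3),

$$\mathrm{Var}(\varphi)\le\big(2+260L^2N^4e^{4\beta}\big)\mathcal E(\varphi),$$

which proves the bound on $\gamma_{SW}$. The bound on $P_\beta(\Lambda_0)$ is in Lemma 3.2. $\square$

The next proposition shows that a uniform bound on $\overline m$ requires both $h\eta^2$ and $1/(h\kappa^2)$ to be bounded.

PROPOSITION 3.3. *Let $2\le w<N$, with $w$ even. There is an image with $\nu=1$, $h\kappa^2\ge25$, $h\eta^2=w$ and $\overline m\ge w/16$. There is also an image with $\xi=0$, $h\kappa^2=8/w$ and $\overline m\ge w/16$.*

*Proof.* Take $h=1$, $\delta^2=2/w$ and $\mathcal L=\{-\delta,0,\delta,H\}$, with $H$ large. Let $\Omega=\{1,\dots,w\}^2$. Let $F$ equal $\delta$ on the left half of $\Omega$, $-\delta$ on its right half, and $H$ elsewhere. The choice $c=F$ has the parameters of the second assertion. The choice $c=0$ on $\Omega$ and $c=H$ elsewhere has those of the first, and we keep it. The energy is the same in both cases.

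The state $x=(c,n(c))$ has $\overline U(x)=4w$, whereas $U(F)=3w$. Consider a path from $x$ on which $\overline U<4w+w/16$. Since $H$ is large, the label $H$ occupies exactly $S\setminus\Omega$ all along it. If $k$ is the number of bonds of the edges field inside $\Omega$, we thus have $D+k<2w+w/16$.

Suppose that $k\le w/8$ at some state. The rows and columns of $\Omega$ which contain none of these $k$ bonds carry a common label. They cover all but at most $k^2/4\le w^2/256$ sites of $\Omega$. Whichever this label is, $D\ge2w-w/128$. The next state has the same $k$ or the same $D$, so it also has $k\le w/8$.

By induction, $\overline U\ge4w-w/128$ along the whole path, which therefore contains no ground state. By (1.2), $\overline m\ge w/16$. $\square$

## 4. COMPARISON WITH THE METROPOLIS DYNAMICS

DEFINITION 4.1. A *$w$-grid* in a region consists of two families, each made of $w$ disjoint paths in this region, such that every path of the first family meets every path of the second.

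The rows and columns of a square of side $w$ form a $w$-grid. Their use below is standard for the Potts model without data term (see Nardi and Zocca (2019)). Inequality (2.4) makes it available in the presence of noise.

THEOREM 4.2. *Let a region $\Omega$ contain a $w$-grid, and let $t$ be a label such that $\delta=|t-c_\Omega|$ lies in $(0,\kappa/2)$. Set*

$$E=h\big(\delta\sqrt{|\Omega|}+\eta\big)^2,\qquad\Gamma=\frac{w-1}4-E.$$

(i) *Under* (H1) *or* (H2), *$m\ge\Gamma$.*

(ii) *Under* (H2), *$\gamma_M\le4Le^{-\beta\Gamma}$ for all $\beta\ge\beta_0$.*

*Proof.* Let $\mathcal A$ be the set of images in which some path of the first family is entirely labeled $c_\Omega$. Let $\sigma\in\mathcal A$ with $I(\sigma)\le w-2$. Each family then has at least two paths of constant label. Those of the second family are labeled $c_\Omega$, and hence so are those of the first. The change of one site therefore cannot leave $\mathcal A$. So every single site change from $\mathcal A$ to its complement starts from an image with $I\ge w-1$.

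On $\Lambda_0$, the labels of the regions may be chosen independently. The label $t'$ of $\Omega$ contributes $|\Omega|\,|t'-\overline F|^2$ to the energy, up to a constant, where $\overline F$ is the mean of $F$ on $\Omega$. Since $\Omega$ is a test set, this contribution is at most $E$ for $t'=c_\Omega$ and for $t'=t$.

(i) Take a ground state. Relabel $\Omega$ with $t$ if its label is $c_\Omega$, and with $c_\Omega$ otherwise. The new image has energy at most $U_{min}+E$, and exactly one of the two images is in $\mathcal A$. By (2.4), every path between them reaches the energy $U_{min}+(w-1)/4$. Hence $m\ge\Gamma$.

(ii) By Lemma 3.2, the stationary flow out of $\mathcal A$ is at most

$$P_\beta(I\ge w-1)\le\tfrac43e^{-\beta(w-1)/4}.$$

Given $\Lambda_0$, each of the labels $c_\Omega$ and $t$ has probability at least $L^{-1}e^{-\beta E}$ on $\Omega$. So $\mathcal A$ and its complement both have probability at least $\frac34L^{-1}e^{-\beta E}$, and the indicator of $\mathcal A$ has variance at least $\frac38L^{-1}e^{-\beta E}$. The gap is at most the ratio of the flow to this variance. $\square$

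The traps of Metropolis may also have wrong boundaries. Let $\Omega$ consist of two squares of side $w$ joined by a corridor of width one. Modify a ground state by putting $t$ on one square and $c_\Omega$ on the rest of $\Omega$. By (2.2), its energy is at most $U_{min}+E+1$. Applying the first part of the proof to each square, we see that Metropolis must climb at least $\Gamma-1$ to reach $\Lambda_0$.

We now specialize to white noise.

COROLLARY 4.3. *Fix positive numbers $h$, $\nu_0$ and $\alpha$. There is a constant $C$ with the following property. Let the labels be $0,\frac1{L-1},\dots,1$, with $L\ge C\sqrt N$. Let $c$ satisfy $h\kappa^2\ge25$ and $\nu\le\nu_0$, and let one of its regions contain a square of side at least $\alpha N$. Let the $\xi_i$ be independent centered Gaussian variables with standard deviation $s$. Then, with probability at least $1-N^{-2}$:*

(i) *if $s\le1/(C\log^2N)$, we have $\overline m\le4$ and $m\ge\alpha N/8-1$;*

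(ii) *if $s\le1/(C\sqrt{N\log N})$ and $\beta=\beta_0$, we have*

$$\gamma_{SW}^{-1}\le300L^2N^4(24LN^3)^{32}\qquad\text{and}\qquad\gamma_M^{-1}\ge e^{\beta_0(\alpha N/8-2)}.$$

*Proof.* There are at most $N^6$ test sets. For each of them, $|\xi(T)|$ exceeds $4s\sqrt{|T|\log N}$ with probability at most $N^{-8}$. So $\eta\le4s\sqrt{\log N}$ with probability at least $1-N^{-2}$. For $C$ large, this gives (H1) in case (i) and (H2) in case (ii).

Apply Theorem 3.1, and Theorem 4.2 with $\delta=1/(L-1)$. For $C$ large, $\delta<\kappa/2$ and

$$E\le2h\delta^2N^2+2h\eta^2\le\alpha N/8+1/2.$$

Hence $\Gamma\ge\alpha N/8-1$. Finally $4L\le e^{\beta_0}$. $\square$

When $L=N$, both cases allow a noise much larger than the spacing of the labels. The sites of one region then disagree about the best label, so the data term is not consistent even within a region.

Impulse noise is covered at a fixed rate. Keep $c$ and the labels of Corollary 4.3, and suppose that $c$ takes its values in $[\kappa,1-\kappa]$. Replace each pixel independently by $0$ or $1$ with total probability $p<1-p_c$, where $p_c$ is the threshold of site percolation. The resulting image can itself play the role of $c$, with $\xi=0$, so (H2) holds. By Kesten (1982, Theorem 11.1), with probability tending to one, the unaltered pixels of the square contain $\alpha'N$ disjoint crossings in each direction, where $\alpha'>0$ depends only on $\alpha$ and $p$. These form a grid in a single region. The bounds of the corollary then hold with $\alpha'$ in place of $\alpha$, the constant $C$ depending also on $p$.

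## 5. CONCLUSION

The outcome of the comparison depends on the data term. When the labels are finely spaced grey levels, Metropolis must drive an interface across a region to correct its level, while Swendsen-Wang corrects it in one move. Under (H1) or (H2), the noise creates no deep trap for the cluster dynamics. This gives segmentation problems with non constant ground states on which its relaxation time is exponentially smaller. There is no conflict with the experiments of Gaudron (1997), which concern a few labels with no metric structure.

Our results need a high contrast, a weak additive noise and a low temperature, and the exponents in Corollary 4.3 are far from practical. We have not proved a polynomial relaxation time under (H1) alone, because the invasions of Step 3 can have too many preimages for Lemma 3.2. This question remains open, as does the growth of $\overline m$ for a Gaussian noise of fixed variance.
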